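\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\valf}{\operatorname{val}_{\mathrm{fin}}}
\newcommand{\corr}{\mathsf{cor}}
\newcommand{\nxt}{\mathsf{nxt}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Two}{\mathsf{Two}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title[A Real-Valued Trakhtenbrot Theorem]{A Real-Valued Trakhtenbrot Theorem\\ without Lattice Connectives}
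\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Many-Valued Logic, Abelian Logic, Affine Logic, Finite Models, Undecidability, Self-Correction}

\begin{abstract}
The multiplicative fragment of first-order Abelian logic has real-valued predicates, subtraction as its only connective, infimum as its only quantifier, and no equality. A gap version of Trakhtenbrot's theorem is proved for this fragment: no algorithm distinguishes the sentences that are non-negative in all finite structures from those that take a value at most $-1$ in some finite $\{0,1\}$-valued structure. This holds already for sentences with three variables and no function symbols. The infimum of such a sentence over finite $[-1,1]$-valued structures therefore cannot be computed to within any fixed error. For two variables and no function symbols, the infimum is shown to be computable to any precision, while validity is $\Pi^0_1$-complete. In particular, the fragment is not recursively axiomatizable, whether over finite structures or over all structures with bounded predicates.
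\end{abstract}

\maketitle

\section{Introduction}

Abelian logic~\cite{MS89,Cas89} interprets its connectives by the group and lattice operations of the real numbers. Diaconescu, Metcalfe, and Schn\"uriger~\cite{DMS18} added a modal operator, read as an infimum over accessible worlds, and showed that the resulting logic is determined by its finite models. They also isolated its \emph{modal-multiplicative} fragment, in which the lattice operations are omitted. This fragment has a finitary axiom system, a sequent calculus admitting cut-elimination, and an exponential time decision procedure. Metcalfe and Tuyt~\cite{MT20} then considered first-order Abelian logic, proving that its one-variable fragment is decidable and axiomatizing the corresponding modal logic, with and without lattice connectives. Related modal systems are studied in~\cite{JP26,HB26}.

The first-order multiplicative fragment has also arisen in model theory. Apart from a metric, real scalars, and a constant $1$, it is the \emph{affine logic} of Bagheri~\cite{Bag24}, which Ben Yaacov, Ibarluc\'ia, and Tsankov~\cite{BIT24} have developed as a framework for decomposition theorems in ergodic theory and operator algebras. Affine \emph{theories} can be very expressive. Modulo a complete classical theory, every formula is approximable by affine ones~\cite{BIT24}, and affine arithmetic is undecidable~\cite{Bag25}. These results rely, however, on axioms that are required to hold exactly.

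The pure logic behaves differently. The proofs that classical finite validity~\cite{Tra50} and first-order {\L}ukasiewicz logic~\cite{Sca62} are not recursively axiomatizable depend on non-linear connectives. A multiplicative sentence cannot even force its predicates to be nearly two-valued, since any two structures can be averaged. Moreover, a hypothesis occurring in a sentence has a fixed coefficient, which limits the total weight with which its instances can be used. The usual simulation of a computation uses each hypothesis an unbounded number of times, and prohibiting such reuse can make a first-order logic decidable~\cite{KW84}. One might therefore hope that the good behaviour found in~\cite{DMS18} survives the passage to first-order logic, at least up to approximation.

We show here that over finite structures it does not. Our main result (Theorem~\ref{t:main}) effectively assigns to each domino system a multiplicative sentence with three variables and no function symbols. If the system tiles the quadrant, then the sentence is non-negative in every finite real-valued structure. Otherwise, it takes a value at most $-1$ in a finite $\{0,1\}$-valued structure. The essential point is that the gap is independent of the size of the smallest region that cannot be tiled. It follows that the infimum of a sentence over finite $[-1,1]$-valued structures cannot be computably approximated. We also obtain a probabilistic form of Trakhtenbrot's theorem for classical logic (Corollary~\ref{c:classical}).

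The proof replaces induction on the size of a tiling by an argument of bounded total weight. A region of the quadrant is represented by a highly redundant table, which can be tested, corrected, and enlarged with a bounded number of queries for each entry. Here we use the self-correction method of Blum, Luby, and Rubinfeld~\cite{BLR93} and its extension to products from the proof of the PCP theorem~\cite{ALMSS98}. The idea of alternating computation with majority correction goes back to von Neumann~\cite{vN56}. Errors would still accumulate if tables were enlarged step by step, so we instead use the minimax theorem to select a random table that is already as large as possible.

Three variables are needed for this result. For sentences with two variables and no function symbols, the infimum can be computed to any precision, although we prove that exact validity is $\Pi^0_1$-complete (Theorem~\ref{t:two}). Hence the axiomatizations of~\cite{DMS18,MT20} have no recursive extension that is sound and complete for two variables. We do not settle whether the infimum over \emph{all} $[-1,1]$-valued structures can be approximated for three or more variables.


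\section{A First-Order Multiplicative Logic}

In this section we define the logic, record upper bounds for its validity problems, and isolate the two properties of finite structures on which the main proof rests.

\subsection{Semantics}

A signature consists of predicate and function symbols, with no equality symbol. \emph{Formulas} are built from atomic formulas using $\to$ and $\forall$. They are called \emph{relational} if they contain no function symbols or constants. A \emph{structure} $\A$ consists of a non-empty set $A$, an operation on $A$ for each function symbol, and a bounded map $A^r \to \R$ for each $r$-ary predicate symbol. Formulas are evaluated by
\[
\|\f \to \p\|^\A = \|\p\|^\A - \|\f\|^\A
\qquad\text{and}\qquad
\|\forall x\,\f\|^\A = \inf_{a \in A}\|\f(a)\|^\A .
\]
We put $-\f := \f \to (\f \to \f)$, $\f + \p := (-\f) \to \p$, and $\exists x\,\f := -\forall x(-\f)$. Integer combinations of formulas are then formulas, and $\exists$ denotes a supremum. When the structure is fixed, we use the same notation for a formula and its value.

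A sentence is \emph{existential} if it has the form $\exists \bar x\,\p$, where $\p$ is an integer combination of atomic formulas. After renaming variables, any sum of existential sentences is equivalent to an existential sentence.

A sentence is \emph{valid} if its value is non-negative in every structure, and \emph{finitely valid} if this holds in every finite structure. A structure is \emph{normalized} if its predicates take values in $[-1,1]$, and \emph{two-valued} if they take values in $\{0,1\}$. We write $\val(\f)$ for the infimum of the values of $\f$ in normalized structures, and $\valf(\f)$ for the infimum in finite normalized structures. Multiplying all predicates by $c \ge 0$ multiplies the value of every formula by $c$. So $\f$ is valid if and only if $\val(\f) = 0$, and finitely valid if and only if $\valf(\f) = 0$.

\begin{lem}\label{l:upper}
Finite validity is in $\Pi^0_1$ and validity is in $\Pi^0_2$. For relational sentences $\f$ with two variables, $\val(\f) = \valf(\f)$, and this number can be computed from $\f$ to any given precision.
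\end{lem}
\begin{proof}
Call a normalized structure \emph{$k$-rounded} if its predicates take only values $i/k$ with $i \in \mathbb{Z}$. If $\f$ has $\ell$ occurrences of atomic formulas, then rounding a normalized structure changes the value of $\f$ by at most $\ell/k$.

Introduce classical predicates $P_i$ ($-k \le i \le k$) for each predicate $P$. A classical structure determines a $k$-rounded structure, in which $P(\bar a)$ is the largest $i/k$ such that $P_i(\bar a)$ holds, or $-1$ if there is no such $i$. Every $k$-rounded structure arises in this way. In these structures each formula $\p$ takes values in a computable finite set. By induction on $\p$, each condition $\p \ge r$ is expressed by a classical formula with the same variables.

Hence $\f$ fails to be (finitely) valid if and only if, for some $k$, the classical sentence expressing $\f < 0$ is (finitely) satisfiable. This gives the first two claims. Classical relational two-variable logic is decidable and has the finite model property~\cite{Mor75}. So for two variables, the least value $v_k$ of $\f$ in a $k$-rounded structure is computable and is attained in a finite structure. It remains to note that $\val(\f) \le \valf(\f) \le v_k \le \val(\f) + \ell/k$.
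\end{proof}

\subsection{Finite Structures}

For a finite set $B$, a map $G \colon B^2 \to \R$, and probability distributions $\nu,\mu$ on $B$, let $G(\nu,\mu) = \sum_{a,b} \nu(a)\mu(b)G(a,b)$.

\begin{lem}\label{l:skew}
Let $B$ be finite and suppose that $G(a,b) = -G(b,a)$ for all $a,b \in B$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every non-empty compact convex set of distributions on $B$ has a member $\mu$ such that $G(\nu,\mu) \le 0$ for all its members $\nu$.
\item For each $\eta > 0$ there exists $n$ such that, for any jointly distributed $B$-valued random variables $X_0,\dots,X_{n-1}$, there are $i<j$ with $\Ex\,G(X_i,X_j) \le \eta$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), the minimax theorem for bilinear maps on compact convex sets (see~\cite{Sio58}) gives
\[
\min_\mu\max_\nu G(\nu,\mu) = \max_\nu\min_\mu G(\nu,\mu) \le \max_\nu G(\nu,\nu) = 0 .
\]
For (ii), we use Hilbert's inequality $|\sum_{i \ne j} s_it_j/(j-i)| \le \pi\|s\|_2\|t\|_2$ for real sequences $s,t$ (see~\cite{HLP52}). Apply it to the indicator sequences of $\{i : X_i = a\}$ and $\{j : X_j = b\}$, multiply by $|G(a,b)|$, and sum over $a,b \in B$. This yields
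\[
2\sum_{i<j}\frac{G(X_i,X_j)}{j-i} = \sum_{i \ne j}\frac{G(X_i,X_j)}{j-i} \le \pi n\sum_{a,b}|G(a,b)| .
\]
Since $\sum_{i<j} 1/(j-i) \ge n(\ln n - 1)$, the claim follows by taking expectations.
\end{proof}

\begin{exa}\label{e:game}
Let $G(x,y) := P(x,y) - P(y,x)$ and consider the sentence
\[
\exists x\exists y\exists z\,\bigl(G(x,f(y,z)) + G(y,f(z,x)) + G(z,f(x,y))\bigr).
\]
In a finite structure, apply Lemma~\ref{l:skew}(i) to the set of all distributions and draw $x,y,z$ independently from $\mu$. Each summand has non-negative expectation, so the sentence is finitely valid. On the other hand, consider $\N$ with $P$ the indicator of $>$ and $f(x,y) = \max(x,y)+1$. At least two summands are always $-1$, so the sentence has value at most $-1$. This is the familiar game of naming the larger number. It shows that the finite model property fails for the first-order fragment.
\end{exa}


\section{Tables of Arrays}

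In this section we replace the numbers of Example~\ref{e:game} by tables that describe triangular regions of the quadrant. We define operations that correct and enlarge these tables, and show that each property we need depends on only a bounded number of entries.

\subsection{Arrays and Tables}

A \emph{shift ring} is a Boolean ring with unit $1$, equipped with two commuting unital endomorphisms $L,D$ and an element $o$ satisfying $Lo = Do = 0$. The subsets of $\N^2$, called \emph{arrays}, form a shift ring under symmetric difference and intersection, where $o = \{(0,0)\}$ and
\[
Lw = \{(x,y) \in \N^2 : (x+1,y) \in w\}, \qquad Dw = \{(x,y) \in \N^2 : (x,y+1) \in w\}.
\]
Let $\Delta_j = \{(x,y) \in \N^2 : x+y \le j\}$, so that $\Delta_{-1} = \emptyset$. The subsets of $\Delta_n$ and their complements in $\N^2$ form a finite shift ring $E_n$.

We also need the free shift ring $F$ on countably many \emph{indeterminates}. It consists of the Boolean polynomials in $o$ and the symbols $L^iD^ju$, where $u$ is an indeterminate. Equality in $F$ is decidable, and every assignment of values in $E_n$ to the indeterminates extends to a homomorphism $F \to E_n$.

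A \emph{ranked array} is a pair $(j,w)$ with $j \in \N$ and $w \subseteq \Delta_j$. We call $j$ its \emph{rank}, and write just $w$ if the rank is understood. Sums and products of ranked arrays are defined when their ranks agree. For $N \in \N \cup \{\omega\}$, fixed throughout this section, let $S_N$ be the set of ranked arrays of rank at most $N$. A tuple $(a_1,\dots,a_8) \in S_N^8$ is \emph{correct} if its entries have a common rank $j$ and
\[
\begin{gathered}
a_1 = \Delta_j,\qquad a_2 = o,\qquad a_5 = a_3+a_4,\qquad a_6 = a_3a_4,\\
La_3 = a_7 \cap \Delta_{j-1},\qquad Da_3 = a_8 \cap \Delta_{j-1}.
\end{gathered}
\]
A \emph{table} is any map $h$ from a shift ring to a set. We write
\[
[u,v] = (1,\,o,\,u,\,v,\,u+v,\,uv,\,Lu,\,Du),
\]
and let $h[u,v]$ be the result of applying $h$ to each entry of this tuple. A table $h$ with values in $S_N$ is \emph{correct at $(u,v)$} if $h[u,v]$ is correct. Its \emph{rank} is the rank of $h(1)$. For example, the table $w \mapsto (j,w \cap \Delta_j)$ on $E_n$ is correct everywhere.

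\subsection{Correction}

A \emph{test} is a triple $\tau = (r,s,q)$ of elements of a shift ring. For any table $h$, let $h\langle\tau\rangle$ be the $10$-tuple consisting of $h(1)$, $h(q)$, and the eight values $h(q+p)$ for $p$ in $[r,s]$. A tuple $(a,b,a_1,\dots,a_8) \in S_N^{10}$ \emph{passes} if its entries have a common rank and $(a_1+b,\dots,a_8+b)$ is correct. Otherwise it \emph{fails}. We say that $h$ passes $\tau$ if $h\langle\tau\rangle$ passes. Writing
\[
h_q(w) := h(q+w) + h(q),
\]
this means that all the queried values have the rank of $h$ and that $h_q[r,s]$ is correct.

The next lemma reduces correctness at an arbitrary pair to uniformly distributed tests, following~\cite{BLR93,ALMSS98}. Fix indeterminates $u,v$. In this subsection, statements about probability refer to an arbitrary $E_n$, arbitrary fixed values of $u,v$, and independent uniform values of all other indeterminates.

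\begin{lem}\label{l:blr}
Let $q,q'$ be two further indeterminates. There is a list of $52$ tests over $F$, involving $u,v,q,q'$ and auxiliary indeterminates, such that
\begin{enumerate}[label={\rm(\roman*)}]
\item each test in the list is uniformly distributed on $E_n^3$;
\item if $h \colon F \to S_N$ passes all these tests, then $h_q[u,v]$ and $h_{q'}[u,v]$ are defined, equal, and correct.
\end{enumerate}
\end{lem}
\begin{proof}
Every value of $h$ used below is queried by one of the tests, so all sums are defined.

First, let $w,y,y' \in F$ be such that $(y,y')$ is uniform on $E_n^2$ and independent of $w$. For a new indeterminate $p$, the two tests
\[
(y+p,\ y+y',\ y) \qquad\text{and}\qquad (y+w+p,\ y+y',\ y+w)
\]
are uniform. If $h$ passes them, then both $h(y)+h(y')$ and $h(y+w)+h(y'+w)$ equal $h(p)+h(p+y+y')$. Hence
\begin{equation}\label{e:agree}
h_y(w) = h_{y'}(w).
\end{equation}

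Next, suppose that $w,w'$ do not involve $q$, and let $y'$ be a new indeterminate. Applying~\eqref{e:agree} with $y = q+w'$ and with $y = q$, we see that four uniform tests ensure $h_{q+w'}(w) = h_q(w)$. Equivalently,
\begin{equation}\label{e:add}
h_q(w+w') = h_q(w) + h_q(w').
\end{equation}

Now take new indeterminates $r_1,s_1$, and put $r_2 = u+r_1$ and $s_2 = v+s_1$. The four tests $(r_i,s_j,q)$ are uniform and ensure that each $h_q[r_i,s_j]$ is correct. Include the tests for~\eqref{e:add} for each of the eight additions in
\[
r_1+r_2,\quad s_1+s_2,\quad u+v,\quad Lr_1+Lr_2,\quad Dr_1+Dr_2,\quad r_1s_1+r_1s_2+r_2s_1+r_2s_2 .
\]
These sums are $u$, $v$, $u+v$, $Lu$, $Du$, and $uv$. Since multiplication is bilinear and $L,D$ are linear, $h_q[u,v]$ is then correct. Finally, include the tests for~\eqref{e:agree} with $(y,y') = (q,q')$ and each entry $w$ of $[u,v]$. The total number of tests is $4+32+16 = 52$.
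\end{proof}

Fix $m \ge 1$, to be chosen later. A \emph{seed} $\rho = (q_1,\dots,q_5,\tau_1,\dots,\tau_m)$ consists of five elements of a shift ring and $m$ tests. Let $h,d$ be tables with values in a set carrying an operation $\corr$ of arity $11+10m$. The \emph{correction} of $h$ with \emph{fallback} $d$ is the table
\[
C_\rho(h,d)(w) := \corr\bigl(d(w),\,h(q_1),h(q_1+w),\dots,h(q_5),h(q_5+w),\,h\langle\tau_1\rangle,\dots,h\langle\tau_m\rangle\bigr).
\]
On $S_N$, we define $\corr(a,b_1,b_1',\dots,b_5,b_5',\bar t_1,\dots,\bar t_m)$ as follows. If all the tuples $\bar t_k$ pass, and at least three of the five sums $b_i+b_i'$ are defined and equal, then the result is their common value. Otherwise the result is $a$.

Over $F$, we always take $\rho$ to consist of $5+3m$ distinct indeterminates other than $u,v$.

\begin{lem}\label{l:correct}
There is a list $\Lambda$ of $15 \cdot 52^2$ pairs of tests over $F$ such that
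\begin{enumerate}[label={\rm(\roman*)}]
\item for each $(\tau,\tau') \in \Lambda$, the tests $\tau,\tau',\tau_1,\dots,\tau_m$ are independent and uniform;
\item if $h,d \colon F \to S_N$, and $d$ is correct at $(u,v)$ but $C_\rho(h,d)$ is not, then $h$ passes $\tau_1,\dots,\tau_m$ and fails both members of some pair in $\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
For each two-element set $I = \{i,j\} \subseteq \{1,\dots,5\}$, let $\Lambda_I$ be the list from Lemma~\ref{l:blr} for $q_i,q_j$, with its own new auxiliary indeterminates. There are $15$ unordered pairs of disjoint sets $I,J$. Order each such pair, and let $\Lambda$ list the members of the products $\Lambda_I \times \Lambda_J$. The tests in (i) are uniform and depend on disjoint sets of random indeterminates, so they are independent.

For (ii), note that $h$ passes every $\tau_k$, since otherwise $C_\rho(h,d) = d$. Call $I$ \emph{bad} if $h$ fails a test in $\Lambda_I$, and suppose that no two bad sets are disjoint. Removing a bad set, if there is one, leaves at least three indices that contain no bad set. For these indices $i$, the tuples $h_{q_i}[u,v]$ are defined, equal, and correct. Their common value is $C_\rho(h,d)[u,v]$, a contradiction.
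\end{proof}

\subsection{Enlargement}

If $a,b,c \in S_N$ have a common rank $j<N$, let $\ext(a,b,c)$ be the array of rank $j+1$ given by
\[
(a \cap o) \;\cup\; \{(x+1,y) : (x,y) \in b\} \;\cup\; \{(0,y+1) : (0,y) \in c\}.
\]
In all other cases, let $\ext(a,b,c) = a$. For a table $h$ with values in $S_N$, put $h^+(w) := \ext(h(w),h(Lw),h(Dw))$.

\begin{lem}\label{l:extend}
Let $r,s \in F$. Suppose that $h \colon F \to S_N$ has rank $j<N$ and is correct at $(r,s)$, $(Lr,Ls)$, $(Dr,Ds)$, and $(0,0)$. Then $h^+$ has rank $j+1$ and is correct at $(r,s)$.
\end{lem}
\begin{proof}
All values of $h$ used in $h^+[r,s]$ have rank $j$, and correctness at $(0,0)$ gives $h(0) = \emptyset$. Hence $h^+(1) = \Delta_{j+1}$ and $h^+(o) = o$. The conditions on sums and products hold because $\ext$ preserves both operations, computed componentwise on triples.

For $w \in \{Lr,Dr\}$, we have $Lh(w) = h(Lw) \cap \Delta_{j-1}$ and $Dh(w) = h(Dw) \cap \Delta_{j-1}$, and therefore $h^+(w) \cap \Delta_j = h(w)$. So it remains to show that $Lh^+(r) = h(Lr)$ and $Dh^+(r) = h(Dr)$. The first equation is immediate, as is the second at points $(0,y)$. For the other points, observe that
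\[
Dh(Lr) = h(DLr) \cap \Delta_{j-1} = h(LDr) \cap \Delta_{j-1} = Lh(Dr).
\]
Hence $(x+1,y) \in Dh^+(r)$ if and only if $(x,y+1) \in h(Lr)$, which holds if and only if $(x+1,y) \in h(Dr)$.
\end{proof}

For tables $g,h$ with values in a set carrying an $8$-ary operation $\nxt$, let
\[
(g \star h)(w) := \nxt\bigl(g(1),g(w),g(Lw),g(Dw),\,h(1),h(w),h(Lw),h(Dw)\bigr).
\]
On $S_N$, we let $\nxt(e,a,b,c,e',a',b',c')$ be $\ext(a,b,c)$ if the rank of $e$ is at least that of $e'$, and $\ext(a',b',c')$ otherwise. So $g \star h$ is $g^+$ if the rank of $g$ is at least that of $h$, and $h^+$ otherwise.

\begin{lem}\label{l:progress}
One can compute a list $\Pi_1$ of $36m+12$ pairs from $F$ with the following property. If $g,h \colon F \to S_N$ have ranks $i,j<N$ and are correct at every pair in $\Pi_1$, then $C_\rho(g \star h,d)(1) = \Delta_{\max(i,j)+1}$ for every fallback $d$.
\end{lem}
\begin{proof}
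Let $\Pi_0$ consist of $(1,q_1)$, $(1,q_2)$, $(1,q_3)$ and, for each $\tau_k = (r,s,q)$, the pair $(r,s)$ and the eight pairs $(p,q)$ with $p$ in $[r,s]$. This list has $9m+3$ members.

If a table $f$ is correct at $(p,q)$, then $f(q)$ and $f(q+p)$ have the rank of $f$, and $f_q(p) = f(p)$. So a table $f$ that is correct at every pair in $\Pi_0$ passes each $\tau_k$ and satisfies $C_\rho(f,d)(1) = f(1)$. Form $\Pi_1$ by replacing each pair in $\Pi_0$ with the four pairs of Lemma~\ref{l:extend}, and take $f = g \star h$.
\end{proof}


\section{The Gap Theorem}

In this section we prove the main theorem. We first construct sentences containing function symbols and many variables, and then reduce to three variables.

\subsection{The Sentences}

A \emph{domino system} $\T = (T,H,V,t_0)$ consists of a finite set $T$, relations $H,V \subseteq T^2$, and $t_0 \in T$. It \emph{tiles} a region containing the origin if there is a map from the region to $T$ that sends the origin to $t_0$, each pair $(x,y),(x+1,y)$ into $H$, and each pair $(x,y),(x,y+1)$ into $V$. It is undecidable whether a given system tiles $\N^2$ (see~\cite{BGG97}). By K\"onig's lemma, $\T$ tiles $\N^2$ if it tiles every $\Delta_j$.

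Take new indeterminates $a$, $b$, and $y_t$ for $t \in T$. Let $Z \subseteq F$ consist of
\[
\begin{gathered}
(1+a)b,\qquad ob,\qquad (1+a)Lb,\qquad (1+a)Db,\\
o(1+y_{t_0}),\qquad (1+b)\textstyle\prod_{t \in T}(1+y_t),\\
(1+b)\,y_t\,Ly_{t'} \ \text{ for } (t,t') \notin H,\qquad (1+b)\,y_t\,Dy_{t'} \ \text{ for } (t,t') \notin V .
\end{gathered}
\]
Fix a bracketing of these expressions. Let $\Pi_2$ list the pair $(0,0)$, the pairs $(w,w)$ for each of the new indeterminates $w$, and the pairs $(p,p')$ for each subexpression $p+p'$ or $pp'$. This list does not depend on $m$.

\begin{lem}\label{l:tiling}
Suppose that $h \colon F \to S_N$ has rank $j$, is correct at every pair in $\Pi_2$, and satisfies $h(p) = h(0)$ for all $p \in Z$. Then $h(b) \subseteq h(a)$, and if equality holds, then $\T$ tiles $\Delta_j$.
\end{lem}
\begin{proof}
We have $h(0) = \emptyset$, $h(1) = \Delta_j$, and $h(o) = o$, and $h$ preserves all the sums and products occurring in $Z$. The first line of $Z$ therefore shows that $h(b) \subseteq h(a)$, that $(0,0) \notin h(b)$, and that
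\[
Lh(b) \subseteq h(Lb) \subseteq h(a), \qquad Dh(b) \subseteq h(Db) \subseteq h(a).
\]
If $h(a) = h(b)$, then this array is closed under steps towards the origin but omits the origin, so it is empty. By the second line of $Z$, the arrays $h(y_t)$ then cover $\Delta_j$, and $h(y_{t_0})$ contains the origin. Assign $t_0$ to the origin, and assign to each other point of $\Delta_j$ some $t$ such that $h(y_t)$ contains it. Since $Lh(y_t) \subseteq h(Ly_t)$ and $Dh(y_t) \subseteq h(Dy_t)$, the third line shows that this is a tiling.
\end{proof}

Let $\Pi$ be the concatenation of $\Pi_1$ and $\Pi_2$, and put $M = \binom{m+2}{2}$. The length $|\Pi|$ grows linearly with $m$, while $|\Lambda|$ is constant. We can therefore compute $m$ such that
\begin{equation}\label{e:m}
M > 48\,|\Pi|\,|\Lambda| .
\end{equation}

Our signature has function symbols $\corr$ and $\nxt$, constants $c_0,c_1$, and predicates $P$, $\Err$, $\Two$ of arities $2$, $8$, and $10(m+2)$. As before, $G(x,y) := P(x,y) - P(y,x)$. The two-valued structure $\St_N$ has domain $S_N$, the operations defined above, and constants $c_0 = (0,\emptyset)$, $c_1 = (0,o)$. Its predicates are given by
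\begin{itemize}
\item $P(w,w') = 1$ if and only if $w$ has more points than $w'$;
\item $\Err(\bar w) = 1$ if and only if $\bar w$ is not correct;
\item $\Two(\bar t,\bar t',\bar t_1,\dots,\bar t_m) = 1$ if and only if $\bar t,\bar t'$ fail and $\bar t_1,\dots,\bar t_m$ pass.
\end{itemize}

To write down the sentences, we use tables on $F$ whose values are first-order variables. Let $\bx,\mathbf{d},\bx_0,\bx_1,\bx_2$ be computable tables of this kind. Their values are all distinct, except that $\bx_k(p) = \bx_k(0)$ for $p \in Z$ and $k \in \{0,1,2\}$. Applying $C_\rho$ and $\star$ to such tables gives tables of terms. In particular, reading indices modulo $3$, let
\[
z_k := C_\rho(\bx_{k+1} \star \bx_{k+2},\,c_1)(1),
\]
where $c_1$ also denotes the table with constant value $c_1$. For $\varepsilon \in \{0,1\}^4$, with addition modulo $2$, let
\[
\bar c_\varepsilon := (c_1,c_1,c_{\varepsilon_1},c_{\varepsilon_2},c_{\varepsilon_1+\varepsilon_2},c_{\varepsilon_1\varepsilon_2},c_{\varepsilon_3},c_{\varepsilon_4}).
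\]
Let $\bar t_1,\dots,\bar t_{m+2}$ be disjoint $10$-tuples of distinct variables, and let $\bar t_{-ij}$ list those other than $\bar t_i,\bar t_j$. Writing $\exists^*$ and $\forall^*$ for existential and universal closure, we define
\begin{align*}
\alpha &:= \sum_{\varepsilon \in \{0,1\}^4}\Err(\bar c_\varepsilon) - 15\,\forall^*\Err(x_1,\dots,x_8),\\
\beta &:= \exists^*\sum_{i<j}\Two(\bar t_i,\bar t_j,\bar t_{-ij}),\\
\gamma &:= \exists^*\Bigl(\Err(C_\rho(\bx,\mathbf{d})[u,v]) - \Err(\mathbf{d}[u,v])\\
&\qquad\qquad - \sum_{(\tau,\tau') \in \Lambda}\Two\bigl(\bx\langle\tau\rangle,\bx\langle\tau'\rangle,\bx\langle\tau_1\rangle,\dots,\bx\langle\tau_m\rangle\bigr)\Bigr),\\
\chi &:= \forall^*\sum_{k=0}^{2}\Bigl(G(z_k,\bx_k(1)) + 4\,G(\bx_k(a),\bx_k(b)) + 16\sum_{(p,p') \in \Pi}\Err(\bx_k[p,p'])\Bigr),
\end{align*}
and finally
\[
\f_\T := 48\,|\Pi|\,\bigl(M\alpha + M\gamma + |\Lambda|\,\beta\bigr) - M\chi .
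\]
This sentence can be computed from $\T$, and can be effectively rewritten as an equivalent existential sentence.

\subsection{Countermodels}

\begin{prop}\label{p:counter}
If $N = \omega$, or if $N \in \N$ and $\T$ does not tile $\Delta_N$, then $\f_\T$ has value at most $-1$ in $\St_N$.
\end{prop}
\begin{proof}
Each tuple $\bar c_\varepsilon$ is correct, so $\alpha = 0$. At most one summand of $\beta$ is non-zero under any assignment, so $\beta \le 1$. Lemma~\ref{l:correct}(ii) gives $\gamma \le 0$. By~\eqref{e:m}, it suffices to prove that $\chi \ge 1$.

An assignment turns $\bx_0,\bx_1,\bx_2$ into tables $h_0,h_1,h_2$ satisfying $h_k(p) = h_k(0)$ for $p \in Z$. Let $j_k$ be the rank of $h_k$, and let $s$ be the value of the sum in $\chi$.

If some $h_k$ is not correct at some pair in $\Pi$, then $s \ge -3-12+16 = 1$. Suppose then that all three tables are correct throughout $\Pi$. By Lemma~\ref{l:tiling}, $h_k(b) \subseteq h_k(a)$ for each $k$. If one of these inclusions is strict, then $s \ge -3+4 = 1$.

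Otherwise $\T$ tiles each $\Delta_{j_k}$, so each $j_k < N$. By Lemma~\ref{l:progress}, the value of $z_k$ is $\Delta_{\max(j_{k+1},j_{k+2})+1}$, while $h_k(1) = \Delta_{j_k}$. At least two indices satisfy $j_k \le \max(j_{k+1},j_{k+2})$, and so $s \ge 1+1-1 = 1$.
\end{proof}

\subsection{Finite Validity}

We now consider an arbitrary finite structure. Its operations need not satisfy any equations, and its predicates may take any real values.

\begin{prop}\label{p:valid}
If $\T$ tiles $\N^2$, then $\f_\T$ is finitely valid.
\end{prop}
\begin{proof}
Let $\B$ be a finite structure. Evaluating sentences in $\B$, put
\[
\delta := \alpha + \gamma + |\Lambda|\,\beta/M .
\]
We have to show that $\chi \le 48\,|\Pi|\,\delta$. Fix $\eta > 0$, and choose $n$ for $G$ and $\eta$ by Lemma~\ref{l:skew}(ii). Let $\mathcal{D}$ be the set of distributions of random tables $h \colon E_n \to B$ that satisfy
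\[
\Ex\,\Err(h[w,w']) \le \delta \qquad\text{for all } w,w' \in E_n .
\]
There are only finitely many tables, so $\mathcal{D}$ is compact and convex.

We will evaluate our terms as follows. Given a homomorphism $e \colon F \to E_n$ and a table $h \colon E_n \to B$, assign $h(e(p))$ to the variable $\bx(p)$, and proceed similarly for the other tables of variables. Each term formed using $C_\rho$ and $\star$ then evaluates to the corresponding element formed over $E_n$ with the seed $e(\rho)$.

\smallskip
\emph{Step 1: corrected tables have distributions in $\mathcal{D}$.} Define $d \colon E_n \to B$ by $d(w) = c_1$ if $(0,0) \in w$, and $d(w) = c_0$ otherwise. Each tuple $d[w,w']$ is one of the sixteen tuples $\bar c_\varepsilon$. The value of $\Err$ on each of the other fifteen is at least its infimum, so $\Err(d[w,w']) \le \alpha$.

Fix any table $h \colon E_n \to B$ and $w,w' \in E_n$. Let $e$ send $u,v$ to $w,w'$, and send the other indeterminates to independent uniform elements. For $(\tau,\tau') \in \Lambda$, Lemma~\ref{l:correct}(i) shows that the $m+2$ tuples in the corresponding summand of $\gamma$ are independent and identically distributed. Substitute these tuples into $\beta$. All $M$ summands of $\beta$ then have the same expectation, which is therefore at most $\beta/M$. Taking expectations in the formula quantified in $\gamma$, we obtain
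\[
\Ex\,\Err\bigl(C_{e(\rho)}(h,d)[w,w']\bigr) \le \gamma + \alpha + |\Lambda|\,\beta/M = \delta .
\]
Hence, for a uniformly random seed $\sigma$ over $E_n$, the distribution of $C_\sigma(h,d)$ belongs to $\mathcal{D}$. In particular, $\mathcal{D} \ne \emptyset$. By convexity, the same conclusion holds if $h$ is a random table independent of $\sigma$.

\smallskip
\emph{Step 2: choosing a distribution.} Apply Lemma~\ref{l:skew}(i) to the image of $\mathcal{D}$ under evaluation at $1$. This gives $\mu \in \mathcal{D}$ such that
\begin{equation}\label{e:optimal}
\Ex\,G(g(1),h(1)) \le 0
\end{equation}
whenever $g,h$ are independent, $g$ has a distribution in $\mathcal{D}$, and $h$ has distribution $\mu$. Let $w_i = \N^2 \setminus \Delta_i$ for $i<n$. By the choice of $n$, there are $i<j<n$ such that, for $h$ with distribution $\mu$,
\begin{equation}\label{e:order}
\Ex\,G(h(w_i),h(w_j)) \le \eta .
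\end{equation}

\smallskip
\emph{Step 3: evaluating $\chi$.} Fix a tiling of $\N^2$. Let $e \colon F \to E_n$ send $a$ to $w_i$, $b$ to $w_j$, each $y_t$ to the set of points of $\Delta_n$ carrying the tile $t$, and $\rho$ to a uniformly random seed $\sigma$. The remaining indeterminates are sent to $0$. Since
\[
(0,0) \notin w_j, \qquad w_j \subseteq Lw_j = Dw_j = w_{j-1} \subseteq w_i, \qquad \Delta_{j+1} \subseteq \Delta_n,
\]
we have $e(p) = 0$ for every $p \in Z$.

Draw $h_0,h_1,h_2$ from $\mu$, independently of each other and of $\sigma$. As $e$ vanishes on $Z$, we may assign $h_k(e(p))$ to $\bx_k(p)$. The term $z_k$ then has the value $g_k(1)$, where
\[
g_k = C_\sigma(h_{k+1} \star h_{k+2},\,d).
\]
The table $g_k$ is independent of $h_k$, and its distribution belongs to $\mathcal{D}$ by Step~1. So $G(z_k,\bx_k(1))$ has expectation at most $0$, by~\eqref{e:optimal}. The formula $G(\bx_k(a),\bx_k(b))$ has expectation at most $\eta$, by~\eqref{e:order}. Each formula $\Err(\bx_k[p,p'])$ has expectation at most $\delta$, because $\mu \in \mathcal{D}$ and $e$ is independent of $h_k$. An infimum is at most an average, so
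\[
\chi \le 12\,\eta + 48\,|\Pi|\,\delta .
\]
Neither $\chi$ nor $\delta$ depends on $\eta$, and the result follows.
\end{proof}

\subsection{Three Variables}

To remove function symbols and reduce the number of variables, we code tuples by single elements, as in~\cite{TG87}. Each fact about the coding will be used a fixed number of times, so the gap is preserved.

\begin{lem}\label{l:three}
From an existential sentence $\f$ one can compute a relational sentence $\f'$, with three variables and predicates of arity at most two, such that
\begin{enumerate}[label={\rm(\roman*)}]
\item for each two-valued structure $\A$, there is a two-valued structure $\A'$ on a finite power of $A$ with $\|\f'\|^{\A'} \le \|\f\|^\A$;
\item if $\f$ is finitely valid, then so is $\f'$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\f = \exists v_1 \dots \exists v_n \sum_\theta k_\theta\,\theta$, where each $\theta$ is atomic. We may assume that $n$ is positive and at least the arity of every symbol of $\f$. For an $r$-ary symbol $f$ or $Q$, abbreviate $f(v_1,\dots,v_r)$ and $Q(v_1,\dots,v_r)$ to $f(\bar v)$ and $Q(\bar v)$.

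Let $\Theta$ consist of $v_1,\dots,v_n$, all terms occurring in $\f$ (including subterms), and the terms $f(\bar v)$. Introduce a binary predicate $R_{s,t}$ for all $s,t \in \Theta$, and a unary predicate $U_\theta$ for each atomic formula $\theta$ that occurs in $\f$ or has the form $Q(\bar v)$. Let $\A'$ have domain $A^n$, and define $U_\theta(x) = \theta^\A(x)$. Let $R_{s,t}(x,y)$ be $0$ if $s^\A(x) = t^\A(y)$, and $1$ otherwise. All instances of the following schemes in the new signature are non-positive throughout $\A'$:
\begin{enumerate}[label={\rm(\alph*)}]
\item $-R_{s,t}(x,y)$;
\item $R_{s,t}(x,y) - R_{t,s}(y,x)$ \ and \ $R_{s,t}(x,z) - R_{s,r}(x,y) - R_{r,t}(y,z)$;
\item $R_{f(\bar t),f(\bar v)}(x,y) - \sum_i R_{t_i,v_i}(x,y)$;
\item $\pm\bigl(U_{Q(\bar t)}(x) - U_{Q(\bar v)}(y)\bigr) - \sum_i R_{t_i,v_i}(x,y)$;
\item $\forall z\,\bigl(R_{v_i,v_1}(z,y) + \sum_{k<i}R_{v_k,v_k}(z,x)\bigr)$;
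\item $\forall y\,R_{f(\bar v),v_1}(x,y)$.
\end{enumerate}
Let $\xi_1,\dots,\xi_l$ be the existential closures of these finitely many formulas.

Now let $\B'$ be any finite structure for the new signature. Choose elements $p_i(x,y)$ and $p_f(x)$ at which the infima in (e) and (f) are attained. Fix an element $\langle\,\rangle$, and put $\langle b_1,\dots,b_i\rangle = p_i(\langle b_1,\dots,b_{i-1}\rangle,b_i)$. Define a structure $\B$ for the original signature, on the same domain, by
\[
f^\B(\bar b) = p_f(\langle\bar b\rangle) \qquad\text{and}\qquad Q^\B(\bar b) = U_{Q(\bar v)}(\langle\bar b\rangle).
\]
Call an expression \emph{controlled} if it is bounded above by some sum $\sum_k n_k\xi_k$, where the coefficients $n_k \in \N$ can be computed independently of $\B'$ and of the elements $\bar b$. Sums of controlled expressions are controlled. Write $s(x) \approx t(y)$ if $R_{s,t}(x,y)$ is controlled. By (b), this relation is symmetric and transitive.

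By (a), each summand in (e) is controlled at $z = p_i(x,y)$. Induction on $r$ therefore gives $v_k(\langle b_1,\dots,b_r\rangle) \approx v_1(b_k)$ for $k \le r \le n$. Put $x = \langle b_1,\dots,b_n\rangle$. We claim that $t(x) \approx v_1(t^\B(\bar b))$ for every term $t$ of $\f$. The case of variables has just been proved. If $t = f(t_1,\dots,t_r)$, let $y = \langle t_1^\B(\bar b),\dots,t_r^\B(\bar b)\rangle$. By induction, $t_i(x) \approx v_i(y)$ for each $i$. Then (c) and (f) give
\[
t(x) \approx f(\bar v)(y) \approx v_1(p_f(y)),
\]
which proves the claim.

The same argument, using (d), shows that $\pm(\theta^\B(\bar b) - U_\theta(x))$ is controlled for every atomic formula $\theta$ of $\f$. So we can compute $n_1,\dots,n_l \in \N$ such that, for all $\B'$ and $\bar b$,
\[
\sum_\theta k_\theta\,\theta^\B(\bar b) \le \sum_\theta k_\theta\,U_\theta(\langle\bar b\rangle) + \sum_k n_k\xi_k .
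\]
Let $\f' := \exists x\bigl(\sum_\theta k_\theta U_\theta(x)\bigr) + \sum_k n_k\xi_k$. Then $\|\f\|^\B \le \|\f'\|^{\B'}$, which gives (ii). Each $\xi_k$ is non-positive in $\A'$, which gives (i).
\end{proof}

Applying this lemma to $\f_\T$, we arrive at the main result.

\begin{thm}\label{t:main}
From a domino system $\T$ one can compute a relational sentence $\f'_\T$, with three variables and predicates of arity at most two, for which the following conditions are equivalent:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\T$ tiles $\N^2$.
\item $\f'_\T$ is finitely valid.
\item $\f'_\T$ has value greater than $-1$ in every finite two-valued structure.
\end{enumerate}
Moreover, $\val(\f'_\T) \le -1$ for every $\T$.
\end{thm}
\begin{proof}
(1)\,$\Rightarrow$\,(2) follows from Proposition~\ref{p:valid} and Lemma~\ref{l:three}(ii), and (2)\,$\Rightarrow$\,(3) is trivial. If (1) fails, then $\T$ does not tile $\Delta_N$ for some $N \in \N$. Since $\St_N$ is finite, Proposition~\ref{p:counter} and Lemma~\ref{l:three}(i) show that (3) fails. The last claim follows in the same way using $\St_\omega$.
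\end{proof}

\begin{cor}\label{c:approx}
For no constant $c$ is there an algorithm that computes $\valf(\f)$ to within $c$ for all relational sentences $\f$ with three variables.
\end{cor}
\begin{proof}
Take an integer $k > 2c$. Then $\valf(k\f'_\T)$ is $0$ if $\T$ tiles $\N^2$, and at most $-k$ otherwise. Such an algorithm would therefore decide the tiling problem.
\end{proof}

The construction also has a consequence for classical logic. In the second alternative below, the distribution is chosen \emph{before} the predicates are interpreted.

\begin{cor}\label{c:classical}
From $\T$ and a rational $\varepsilon > 0$, one can compute a quantifier-free classical formula $\theta(\bar x)$, with function symbols but without equality, such that
\begin{enumerate}[label={\rm(\roman*)}]
\item if $\T$ does not tile $\N^2$, then $\forall\bar x\,\theta$ has a finite model;
\item if $\T$ tiles $\N^2$, then for each interpretation of the function symbols on a finite set, there is a distribution on assignments under which $\theta$ holds with probability at most $\varepsilon$, for every interpretation of the predicates.
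\end{enumerate}
\end{cor}
\begin{proof}
Write $\f_\T$ as $\exists\bar x\,\p$, and let $c$ be the sum of the absolute values of the coefficients of $\p$. Let $\theta_0$ be the Boolean combination of atomic formulas that expresses $\p \le -1$ in two-valued structures. Proposition~\ref{p:counter} gives (i) for $\theta_0$.

Suppose that $\T$ tiles $\N^2$, and fix operations on a finite set. Under each assignment, $\p$ is a linear functional on the finite-dimensional space of real-valued interpretations of the predicates. By Proposition~\ref{p:valid}, these functionals are never all negative. By separation, some convex combination of them is zero. If $\theta_0$ has probability $p$ under the corresponding distribution, then $0 = \Ex\,\p \le -p + c(1-p)$, and so $p \le c/(c+1)$. Now let $\theta$ be the conjunction of sufficiently many copies of $\theta_0$ in disjoint variables, and use the product distribution.
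\end{proof}


\section{The Two-Variable Fragment}

By Lemma~\ref{l:upper}, Corollary~\ref{c:approx} fails for two variables. In this section we show that exact validity is nevertheless undecidable. The proof uses a matrix encoding of Post's correspondence problem, of the kind familiar from probabilistic automata~\cite{Paz71}.

An instance of this problem consists of a finite alphabet $\Sigma$ and two morphisms $\Sigma^* \to \{1,2\}^*$. A \emph{solution} is a non-empty word on which they agree, and the existence of a solution is $\Sigma^0_1$-complete~\cite{Pos46}. Let $X_w,Y_w$ be the two images of $w$, read as numbers in base $3$. Let $e_w$ be $1$ for the empty word $\lambda$, and $0$ otherwise. Put
\[
\mathbf{v}_w = (1,X_w,Y_w,X_w^2,X_wY_w,Y_w^2,e_w), \qquad \mathbf{u} = (-1,0,0,1,-2,1,1).
\]
Then $\mathbf{u}\cdot\mathbf{v}_w = (X_w-Y_w)^2 - 1 + e_w$ is negative precisely when $w$ is a solution.

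Appending a letter acts on $X_w$ and $Y_w$ by affine maps with coefficients in $\N$. So there are computable matrices $M_a$ over $\N$ with $\mathbf{v}_{wa} = M_a\mathbf{v}_w$. Choose an integer $c$ greater than the sum of all entries of these matrices, and let $A_a = M_a/c$ and $\mathbf{p}_w = c^{-|w|}\mathbf{v}_w$. Then $\mathbf{p}_{wa} = A_a\mathbf{p}_w$, and
\[
\mathbf{m} := \sum_{w \in \Sigma^*}\mathbf{p}_w = \Bigl(I - \sum_{a \in \Sigma}A_a\Bigr)^{-1}\mathbf{p}_\lambda
\]
is a computable vector of non-negative rationals.

Take unary predicates $Q$ and $\mathbf{P} = (P_1,\dots,P_7)$, and binary predicates $R_a$ for $a \in \Sigma$. For a formula $\theta(y)$, let
\[
[a]\theta := \exists y\,\bigl(\theta(y) - R_a(x,y)\bigr) + \exists x\forall y\,R_a(x,y),
\]
and define
\begin{align*}
\p_i(x) &:= P_i(x) + u_iQ(x) + \sum_{a \in \Sigma}[a]\bigl(-(A_a^{\mathsf T}\mathbf{P}(y))_i\bigr),\\
\f &:= \sum_{i=1}^{7} m_i\,\exists x\,\p_i(x) - \exists x\,\bigl(\mathbf{p}_\lambda\cdot\mathbf{P}(x)\bigr) - (\mathbf{u}\cdot\mathbf{m})\,\forall x\,Q(x).
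\end{align*}
Positive scalars commute with quantifiers. After multiplication by a suitable positive integer, $\f$ is therefore a relational sentence of our language with two variables.

\begin{lem}\label{l:post}
The sentence $\f$ is valid if and only if the instance has no solution.
\end{lem}
\begin{proof}
In any structure, and for any elements $x_w$ ($w \in \Sigma^*$), boundedness and absolute convergence give the telescoping identity
\begin{equation}\label{e:telescope}
\sum_w \mathbf{p}_w\cdot\Bigl(\mathbf{P}(x_w) + Q(x_w)\mathbf{u} - \sum_a A_a^{\mathsf T}\mathbf{P}(x_{wa})\Bigr)
= \mathbf{p}_\lambda\cdot\mathbf{P}(x_\lambda) + \sum_w(\mathbf{u}\cdot\mathbf{p}_w)\,Q(x_w).
\end{equation}

Suppose that there is no solution. Fix a structure, an element $x_\lambda$, and $\eta > 0$. Recursively choose $x_{wa}$ with $R_a(x_w,x_{wa}) \le \exists x\forall y\,R_a(x,y) + \eta$. The value of $[a]\theta$ at $x_w$ is then at least $\theta(x_{wa}) - \eta$. Also, since the vectors $\mathbf{p}_w$ are non-negative,
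\[
\sum_i m_i\,\exists x\,\p_i(x) \ge \sum_w\sum_i(\mathbf{p}_w)_i\,\p_i(x_w).
\]
By~\eqref{e:telescope} and the inequalities $\mathbf{u}\cdot\mathbf{p}_w \ge 0$, the right-hand side is at least
\[
\mathbf{p}_\lambda\cdot\mathbf{P}(x_\lambda) + (\mathbf{u}\cdot\mathbf{m})\,\forall x\,Q(x) - \eta\,|\Sigma|\sum_i m_i .
\]
As $x_\lambda$ and $\eta$ are arbitrary, $\f \ge 0$.

Conversely, let $w_0$ be a solution. On the domain $\Sigma^*$, let $Q$ be the indicator of $w_0$. Set $\mathbf{P}(w) = 0$ for $|w| > |w_0|$, and define the remaining values by downward recursion so that
\[
\mathbf{P}(w) = \sum_a A_a^{\mathsf T}\mathbf{P}(wa) - Q(w)\mathbf{u}
\]
for all $w$. Let $R_a(w,wa) = 0$, and give $R_a$ a positive constant value elsewhere. If this constant is large enough, each formula $[a]\theta$ in $\f$ has the value $\theta(wa)$ at $w$. Then every $\p_i$ vanishes, and $\forall x\,Q(x) = 0$. Taking $x_w = w$ in~\eqref{e:telescope} gives $\mathbf{p}_\lambda\cdot\mathbf{P}(\lambda) = -\mathbf{u}\cdot\mathbf{p}_{w_0} > 0$, and hence $\f < 0$.
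\end{proof}

Combining Lemmas~\ref{l:upper} and~\ref{l:post} gives the following result.

\begin{thm}\label{t:two}
For relational sentences with two variables, validity and finite validity coincide and are $\Pi^0_1$-complete. In particular, neither the valid nor the finitely valid sentences of the multiplicative fragment are recursively enumerable.
\end{thm}


\section{Concluding Remarks}

For relational multiplicative sentences over finite structures, there are now three distinct cases. With one variable, validity is decidable (by~\cite{MT20} and Lemma~\ref{l:upper}). With two variables, validity is $\Pi^0_1$-complete, but $\valf$ can be computed to any precision. With three or more variables, $\valf$ cannot be computed to within any fixed error. The difference between the last two cases is visible in the proofs. In Lemma~\ref{l:post}, the margin obtained from a solution decreases exponentially with its length, while in Theorem~\ref{t:main} the margin is always at least $1$.

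The main remaining question concerns $\val$, the infimum over all normalized structures. We have shown that validity is $\Pi^0_1$-hard and belongs to $\Pi^0_2$, but we do not know whether $\val$ can be computably approximated. If it can, then validity is $\Pi^0_1$-complete. Our sentences give no information here, since they all fail in an infinite structure. Indeed, the order on $\St_\omega$ has neither of the properties in Lemma~\ref{l:skew}. A gap theorem for $\val$ would seem to need a replacement for the minimax step that works in the presence of infinite orders.

\end{document}
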